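\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\Large \bf Asymptotically Optimal Dose Assignment over Random Scenarios,\\ with a Lower Bound for the Keyboard Design}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\emph{\textbf{Abstract}}: Pan, Lin and Yuan showed that each decision of the keyboard design minimizes a ``0-1'' loss, and they evaluated the design by its percentage of correct assignment over random dose--toxicity scenarios. This paper determines the asymptotic limit of that criterion over all designs. We fix the dose grid and the target key, treat $N$ patients one at a time, and draw the scenario from a continuous positive density on the monotone toxicity surfaces. The loss is the number of patients treated outside the target key when some dose lies in it. As $N\to\infty$, all five keyboard combination designs have expected loss of order at least $\sqrt N$. The smallest expected loss of any design is $\{\gamma\rho+o(1)\}\log N$, where $\rho$ is an explicit functional of the density and $\gamma$ is a universal constant defined by a Brownian stopping problem. One design, which uses neither $N$ nor the density, attains this limit. It changes one drug by one level at a time, is both short-memory and long-memory coherent, and has no dose elimination rule. When some dose has exactly the target toxicity rate, as in the scenario generator of Pan, Lin and Yuan, its expected loss is bounded. Under that generator the expected loss of the keyboard designs is unbounded.

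\section{Introduction}
\label{introduction}
A phase I trial searches for a dose whose probability of dose-limiting toxicity (DLT) is close to a target rate, and it should treat as many of its patients as possible at such a dose. Model-based designs, such as the continual reassessment method \cite{crm}, do this by refitting a dose--toxicity curve after each cohort. Model-assisted designs read their decisions from a table prepared in advance. They include the modified toxicity probability interval design \cite{mtpi}, the Bayesian optimal interval design \cite{boin} and the keyboard design \cite{keyboard}.

Pan, Lin and Yuan \cite{ply} studied the optimality, coherence and convergence of the keyboard design and proposed five versions of it for drug combinations. They compared designs by, among other measures, the percentage of correct assignment (PCA) averaged over randomly generated scenarios. Their optimality theorem concerns one decision in isolation, and their convergence theorem has no rate. Neither says how close the resulting PCA is to the best possible.

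To our knowledge, other work has not answered this question. Almost sure convergence was proved for interval designs by Oron et al.\ \cite{oron} and extended to late-onset toxicity by Lin and Yuan \cite{tite}. Duan et al.\ \cite{duan} represented several designs as Bayes rules, again for a single decision. Wages et al.\ \cite{wages} showed that the keyboard design can often violate short-memory coherence. Designs that look ahead \cite{bartroff} or share data between doses \cite{shared} have been assessed by simulation. Aziz et al.\ \cite{aziz} gave logarithmic bounds for a fixed scenario, with the dose closest to the target as the goal.

In this paper, we find the best achievable PCA over random scenarios, up to $o(N^{-1}\log N)$ for a trial of $N$ patients on a fixed grid. Suppose that the scenario has a continuous positive density. Relative to an oracle, the keyboard designs then misassign at least a constant times $\sqrt N$ patients on average. Every design misassigns at least $\{\gamma\rho-o(1)\}\log N$, even if it knows the density and may jump between arbitrary doses. We construct a single design that attains this bound for every such density while being coherent in both senses and never skipping a dose. These restrictions therefore do not affect even the leading constant.

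The closest theory concerns multi-armed bandits. For the usual regret, Lai \cite{lai} found the optimal Bayes risk, which has order $(\log N)^2$; see \cite{atsidakou} for finite-sample bounds. When a satisfactory reward level is known, the regret in a fixed instance can be bounded \cite{bubeck,michel,feng}, and Feng et al.\ \cite{feng} achieve this by testing candidates in rounds, as we do. A ``0-1'' regret relative to the best arm was studied in \cite{merlis}. These results do not determine the average loss considered here, which comes from scenarios with two doses arbitrarily close to the edges of the target key. We borrow the retirement problem of Gittins \cite{gittins} and the integral formula of Whittle \cite{whittle}. Our one-dose problem is a Bayes test of power one \cite{robbins,lerche}, analyzed through a Brownian limit in the manner of Chernoff \cite{chernoff}. The contributions are the rate, its sharp constant under dependent and partially ordered toxicities, and its attainment by a coherent design.

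Section \ref{method} describes the setting and gives the two lower bounds. Section \ref{combination} presents the matching design. Section \ref{generators} examines two particular scenario generators, and Section \ref{conclusion} concludes. The proofs are in the Appendix.

\section{The keyboard design and the limits of correct assignment}
\label{method}
\subsection{The keyboard design}
Consider $J$ levels of drug $A$ and $K$ levels of drug $B$, with $M=JK\ge2$ doses ordered coordinatewise. A single-agent trial has $J=1$. The upper (lower) neighbors of a dose are obtained by raising (lowering) one drug by one level. A scenario is a vector $\mathbf p=(p_x)$ in
\[
\mathcal P=\{\mathbf p\in[0,1]^M:\ p_x\le p_z \text{ whenever } x\le z\}.
\]
The target rate is $\phi$, and the target key is $\I=(a,b)=(\phi-\epsilon_1,\phi+\epsilon_2)$ with $\epsilon_1,\epsilon_2>0$. We write $w=b-a$ and assume $w<a$ and $b+w<1$, so that a full key fits on each side. For an \emph{edge} $e\in\{a,b\}$, let $\sigma_e=\sqrt{e(1-e)}$. Dose $x$ is \emph{acceptable} if $p_x\in\I$. The cohort size is one, as in the simulations of \cite{ply}. A design is any rule, possibly randomized, that assigns each patient a dose on the basis of the earlier data.

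The keyboard design starts at $(1,1)$. Suppose that $y$ of the $n$ patients at the current dose have had a DLT. The design lays intervals of width $w$, called keys, side by side around $\I$, and finds the key with the largest probability under the posterior ${\rm Beta}(y+1,n-y+1)$. It escalates if this key is to the left of $\I$, de-escalates if it is to the right, and otherwise stays. It also stays if there is no dose in the indicated direction. The five combination designs of \cite{ply}, key1--key5, differ only in which adjacent dose they move to. We study them without the overdose elimination rule, as in the convergence theorem of \cite{ply}.

If the scenario has an acceptable dose, let $\Ls_N$ be the number of the first $N$ patients who are not treated at an acceptable dose. Otherwise let $\Ls_N=0$. For a random scenario, the \emph{risk} is $R_N=\E\Ls_N$, so that
\[
\text{average PCA}=\Pr(\text{some dose is acceptable})-R_N/N .
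\]
The first term is the PCA of an oracle that knows $\mathbf p$. We call the scenario distribution \emph{regular} if it has a density $f$ that is continuous and positive on $\mathcal P$, and we set $f=0$ outside $\mathcal P$. In all limits, the grid, the target key and the scenario distribution are fixed.

\subsection{Lower bounds}
\label{property}
When the only acceptable dose is within $N^{-1/2}$ of an edge, the keyboard design keeps leaving it and misassigns a positive fraction of the patients. Such scenarios have probability of order $N^{-1/2}$.

\medskip
\textbf{Theorem 1 (Risk of the keyboard design).} For a regular scenario distribution, each of key1--key5 satisfies $\liminf_{N\to\infty}R_N/\sqrt N>0$. In a single-agent trial, $R_N$ is of exact order $\sqrt N$.
\medskip

Appendix \ref{pf1} contains the proof. Adding the elimination rule makes the risk of order $N$, because an initial run of DLTs can remove $(1,1)$ when it is the only acceptable dose.

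For a general design, the difficult scenarios have two doses near the edges, with the dose order not revealing which is preferable. For distinct doses $x,z$ and edges $e,e'$, call $(x,e;z,e')$ \emph{critical} if
\begin{itemize}
\item $x$ and $z$ are incomparable; or
\item $x<z$ and $(e,e')=(a,b)$; or
\item $x>z$ and $(e,e')=(b,a)$.
\end{itemize}
Let $f_{xz}(s,t)$ be obtained from $f$ by setting $p_x=s$ and $p_z=t$ and integrating every other coordinate over $\I^c=[0,1]\setminus\I$. It is continuous at $(e,e')$ when $(x,e;z,e')$ is critical. This follows from dominated convergence, since for almost all values of the other coordinates, membership of $\mathcal P$ is constant near that point. Define
\begin{equation}
\rho=\frac12\sum_{(x,e;z,e')\ \rm critical}\sigma_e\sigma_{e'}f_{xz}(e,e').
\label{rho}
\end{equation}
The factor $1/2$ accounts for the two orders of each pair. Taking $x=(1,1)$ and $z$ an upper neighbor of $x$ shows that $\rho>0$.

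Next, let $X_t=\theta t+W_t$, where $W$ is a standard Brownian motion, and define
\begin{equation}
\kappa=\inf_\tau\Big\{\int_{-\infty}^0\E_\theta\tau\dd\theta+\int_0^\infty{\Pr}_\theta(\tau<\infty)\dd\theta\Big\},\qquad \gamma=\kappa^2/4,
\label{kappa}
\end{equation}
where $\tau$ ranges over the stopping times of $X$. Stopping represents giving up a dose, and $\theta>0$ represents an acceptable dose. We show in Appendix \ref{lemmaA} that $2\le\gamma<\infty$.

\medskip
\textbf{Theorem 2 (Lower bound for all designs).} For a regular scenario distribution, let $R_N^*$ be the infimum of $R_N$ over all designs, including those that depend on $f$ and $N$. Then
\[
\liminf_{N\to\infty}R_N^*/\log N\ge\gamma\rho .
\]

The proof is in Appendix \ref{pf2}. To see the source of the logarithm, note that two doses lie at distance about $\delta$ from the edges with probability of order $\delta^2$, and deciding between them costs about $\delta^{-2}$ patients. Each dyadic value of $\delta$ between $N^{-1/2}$ and 1 thus contributes a constant.

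\section{A drug-combination design that attains the bound}
\label{combination}
The design is built on a stopping rule for one dose with the keyboard prior $p\sim{\rm Unif}(0,1)$. Each patient treated at an unacceptable dose costs 1, and giving up an acceptable dose costs $m\ge0$. Let $g(n,y)=\Pr(p\in\I\mid n,y)$. For a horizon $L$, set $v^L_m(L,y)=0$ and, for $n<L$,
\begin{equation}
v^L_m(n,y)=\min\big[\,m\,g(n,y),\ \ 1-g(n,y)+\E\{v^L_m(n+1,y+Y)\mid n,y\}\,\big],
\label{bellman}
\end{equation}
where $Y$ is the next outcome. By backward induction,
\begin{equation}
v^L_m(0,0)=\min_\tau\big\{\E(\tau\wedge L;\,p\notin\I)+m\Pr(\tau<L,\,p\in\I)\big\}.
\label{finite}
\end{equation}
As $L\to\infty$, $v^L_m$ increases to a function $v_m$ that also satisfies (\ref{bellman}). Let $y_n$ be the number of DLTs among the first $n$ patients, and let $\tau_m$ be the first $n\ge0$ with $v_m(n,y_n)=m\,g(n,y_n)$, or $\infty$ if there is none. This rule has three properties.
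\begin{itemize}
\item[(P1)] It minimizes $\E(\tau;\,p\notin\I)+m\Pr(\tau<\infty,\,p\in\I)$. Indeed, iterating the recursion shows that its cost is at most $v_m(0,0)$, while (\ref{finite}) shows that no rule costs less.
\item[(P2)] It is nondecreasing in $m$ on every outcome sequence. Indeed, $v_m$ is concave in $m$ and $v_0=0$, so $v_m/m$ is nonincreasing and the stopping region shrinks as $m$ grows.
\item[(P3)] If $\tau_m>n$, then $1-g(n,y_n)<m\,g(n,y_n)$.
\end{itemize}
We write $\tau^x_m$ for this rule applied to all outcomes at dose $x$ since the start of the trial.

Let $r_n=rn^{-1/4}$, where $r=\min(\epsilon_1,\epsilon_2)/2$. Let $n_x$ and $\hat p_x$ be the cumulative number of patients and the observed DLT rate at $x$. A \emph{visit} to $x$ treats one or more consecutive patients there, until one of the following occurs.
\begin{itemize}
\item The latest patient has no DLT and $\hat p_x\le a+r_{n_x}$. The visit ends \emph{low}.
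\item The latest patient has a DLT and $\hat p_x\ge b-r_{n_x}$. The visit ends \emph{high}.
\end{itemize}
The $k$th \emph{test} of $x$ is a visit that is not allowed to end while $n_x<\nu^x_k$, where
\[
\nu^x_k=\min(\tau^x_{k^4},\,k^{12}).
\]
A visit may last forever.

The trial begins with a visit to $(1,1)$ and then proceeds in \emph{rounds}. Each round makes one \emph{attempt} at every dose, in a fixed order. An attempt at $z$ starts from the current dose and has three steps.
\begin{itemize}
\item[Step 1.] Repeat the following until the current dose is $z$. If the latest visit ended low and some drug is below its level in $z$, raise the first such drug by one level and visit the new dose. If it ended high and some drug is above its level in $z$, lower the first such drug by one level and visit the new dose. If neither applies, abandon the attempt.
\item[Step 2.] Suppose that the latest visit to $z$ ended low. For each upper neighbor $u$ of $z$ in turn, visit $u$, and abandon the attempt if this visit ends low. Otherwise visit $z$ again, and abandon the attempt if that visit ends high. If instead the latest visit to $z$ ended high, do the same with the lower neighbors and with low and high interchanged.
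\item[Step 3.] Carry out the next test of $z$.
\end{itemize}
We call this the \emph{retesting design}. It depends only on the grid, $\phi$ and $\I$. Step 2 prevents long tests of a dose when a neighbor on the same side of $\phi$ is closer to $\phi$.

A design is long-memory coherent if it never escalates when the observed rate at the current dose exceeds $\phi$ and never de-escalates when that rate is below $\phi$. With cohorts of one, it is short-memory coherent if it never escalates just after a DLT and never de-escalates just after a non-DLT.

\medskip
\textbf{Theorem 3 (Coherence and convergence).} The retesting design moves only between neighboring doses and is both short-memory and long-memory coherent. In every scenario with an acceptable dose, it almost surely treats all but finitely many patients at one acceptable dose.
\medskip

\textbf{Theorem 4 (Optimality).} For every regular scenario distribution, the risk $R_N$ of the retesting design satisfies
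\[
\lim_{N\to\infty}\frac{R_N}{\log N}=\lim_{N\to\infty}\frac{R^*_N}{\log N}=\gamma\rho .
\]

These theorems are proved in Appendices \ref{pf3} and \ref{pf4}.

\section{Two scenario generators}
\label{generators}
\subsection{The uniform generator}
Conditioning independent keyboard priors on the dose order gives the uniform distribution on $\mathcal P$, which is regular. A scenario from it is obtained by assigning $M$ sorted uniform variables to the doses along a uniformly chosen complete ordering that respects the partial order.

To evaluate (\ref{rho}), place the $i$th and $(i+1)$th sorted values at edges and all other values outside $\I$. The resulting density is
\[
M(M-1)\binom{M-2}{i-1}a^{i-1}(1-b)^{M-i-1}.
\]
The edges $(a,b)$ are always critical, whereas $(a,a)$ and $(b,b)$ are critical when the two doses are incomparable. Summing over $i$ gives
\[
\rho=M(M-1)(1-w)^{M-2}\Big\{\sigma_a\sigma_b+\frac q2(\sigma_a^2+\sigma_b^2)\Big\}.
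\]
Here $q$ is the probability that the doses in positions $i$ and $i+1$ of the random ordering are incomparable, where $i-1$ is an independent binomial variable with $M-2$ trials and success probability $a/(1-w)$. For one agent $q=0$, and for a $2\times2$ grid $q=2a(1-b)/(1-w)^2$. For example, with $\I=(0.25,0.35)$, we have $\rho\approx2.01$ for four doses of one agent and $\rho\approx2.82$ for a $2\times2$ grid.

\subsection{Generators with a dose exactly at the target}
The generator of \cite{ply} is not regular, because it chooses a dose at random and sets its toxicity probability to $\phi$. Unless that dose is $(1,1)$, the value $p_{(1,1)}$ is a minimum of ${\rm Unif}(0,\phi)$ variables. The generator therefore satisfies both hypotheses of the next theorem.

\medskip
\textbf{Theorem 5 (A dose at the target).} Suppose that, almost surely, $\mathbf p\in\mathcal P$ and some dose has toxicity probability $\phi$. Then the risk of the retesting design is bounded, for all $N$, by a constant that depends only on the grid, $\phi$ and $\I$. If in addition $p_{(1,1)}$ has a density bounded away from zero on $(a/2,a)$, then $R_N\to\infty$ for each of key1--key5.
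\medskip

The proof is in Appendix \ref{pf5}. Placing a dose at $\phi$ thus removes the scenarios that force every design to have unbounded risk.

\section{Conclusion}
\label{conclusion}
For regular scenario distributions, the best average PCA falls short of the oracle's by $\{\gamma\rho+o(1)\}N^{-1}\log N$. The keyboard designs fall short by at least a constant times $N^{-1/2}$, although each of their decisions is optimal for a one-step loss. Coherence and the ban on dose skipping are not the cause of this gap, since the retesting design obeys both and attains the optimal constant.

These results are asymptotic. We do not claim that the retesting design is preferable with the 48 or 60 patients simulated in \cite{ply}. Its exponents were chosen for ease of proof, and it has no overdose control. The PCA criterion itself treats overdosing and underdosing alike. We have not computed $\gamma$ numerically, and for the keyboard designs with $J,K\ge2$ we have proved only a lower bound on the risk.

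\newpage
\appendix
\section*{Appendix}
Given $\mathbf p$, attach to each dose $x$ an independent infinite sequence of Bernoulli$(p_x)$ outcomes, of which the $n$th is used for the $n$th patient at $x$. Let $\hat p_x(n)$ be the mean of the first $n$ outcomes. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Lemma A: The stopping problem for one dose}
\label{lemmaA}
For $0<h<\min(\epsilon_1,\epsilon_2)$ and an edge $e$, let $I_e=[e-h,e+h]\cap\I$ and $O_e=[e-h,e+h]\setminus\I$. Let $\mu$ be the measure with mass $\sigma_a$ at $a$ and mass $\sigma_b$ at $b$.

\medskip
\textbf{Lemma A.}
\begin{itemize}
\item[(i)] $2\sqrt2\le\kappa<\infty$.
\item[(ii)] For every $\varepsilon>0$ there is a $T$ such that, for all $m\ge m_0(\varepsilon,h)$, both edges $e$ and every stopping time $\tau$,
\[
\int_{O_e}\E_p(\tau\wedge Tm)\dd p+m\int_{I_e}{\Pr}_p(\tau\le Tm)\dd p\ge(\kappa-\varepsilon)\sigma_e\sqrt m .
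\]
\item[(iii)] As $m\to\infty$, the measures $m^{-1/2}\E_p(\tau_m)1\{p\notin\I\}\dd p$ and $m^{1/2}\Pr_p(\tau_m<\infty)1\{p\in\I\}\dd p$ on $[0,1]$ both converge weakly to $(\kappa/2)\mu$.
\item[(iv)] $\int_{\I^c}\E_p(N\wedge\tau_{16N^2})\dd p=O(\sqrt{N\log N})$.
\end{itemize}

\begin{proof}
Fix an edge $e$ and rescale the Bernoulli model by
\[
t=n/m,\qquad X_t=\pm\frac{y_n-ne}{\sigma_e\sqrt m},\qquad\theta=\pm\frac{(p-e)\sqrt m}{\sigma_e},
\]
with the plus sign for $e=a$ and the minus sign for $e=b$. Let $\kappa_m$ be the infimum (\ref{kappa}) in this model, where $\theta$ ranges over an interval of length $\sqrt m/\sigma_e$. For positive integers $T$ and $H$, let $\kappa(T,H)$ and $\kappa_m(T,H)$ be the infima, in the Brownian and Bernoulli models respectively, of
\begin{equation}
\int_{-H}^0\E_\theta(\tau\wedge T)\dd\theta+\int_0^H{\Pr}_\theta(\tau\le T)\dd\theta .
\label{trunc}
\end{equation}
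Clearly $\kappa(T,H)\le\kappa$ and, for large $m$, $\kappa_m(T,H)\le\kappa_m$.

\emph{Step 1: $\kappa_m(T,H)\to\kappa(T,H)$.} Allow stopping only at the times $j/Q$, $1\le j\le QT$, or at $\lfloor jm/Q\rfloor/m$ in the Bernoulli model. Rounding a stopping time up shows that this changes each infimum by at most $H(1/Q+1/m)$. The $QT$ increments between these times are now sufficient.

Add an independent ${\rm Unif}(-1/2,1/2)$ variable to each binomial increment, which neither adds nor removes information. By the local limit theorem and Scheff\'e's lemma, the rescaled increments converge in total variation to the Brownian increments for each $\theta$. The losses are bounded, so dominated convergence on $[-H,H]$ shows that the two restricted infima differ by $o(1)$. Now let $Q\to\infty$.

\emph{Step 2: for every $\varepsilon>0$ there are $T$ and $H$ such that $\kappa\le\kappa(T,H)+\varepsilon$ and, for large $m$, $\kappa_m\le\kappa_m(T,H)+\varepsilon$.} We treat both models together, reading $1/m$ as zero in the Brownian one. Put $W_t=X_t-\theta t$. The maximal form of Hoeffding's inequality and its Gaussian counterpart give $\Pr_\theta(\sup_{s\le t}|W_s|\ge u)\le2\exp(-cu^2/t)$. Summing over dyadic intervals of $t$ shows that
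\[
U=\sup_{t>0}\frac{|W_t|}{\max(t^{1/3},t^{2/3})}\quad\text{satisfies}\quad{\Pr}_\theta(U\ge u)\le C\exp(-u),
\]
uniformly in $\theta$ and $m$. Take any stopping time $\tau$ and a number $\lambda\ge1$, and let $t_0=H^{-5/4}$, rounded up to the time lattice. Define
\begin{align*}
\eta_1&=\max(\tau,t_0)\ \text{ if $\tau\le T$ and $X_{t_0}\le Ht_0/2$},\qquad\eta_1=\infty\ \text{ otherwise},\\
\eta_2&=\inf\{0<t\le T:X_t\le-\lambda t^{1/4}\},\qquad \eta_3=\inf\{t\ge T:X_t\le t^{5/6}\}.
\end{align*}
We compare the cost (\ref{kappa}) of $\eta=\min(\eta_1,\eta_2,\eta_3)$ with the cost (\ref{trunc}) of $\tau$.

First consider $\theta>0$.
\begin{itemize}
\item If $\eta_3<\infty$, then $\theta\le(1+U)T^{-1/6}$. This contributes at most $CT^{-1/6}$.
\item If $\eta_2<\infty$, then for some $t\le T$ we have $UT^{1/3}t^{1/3}\ge\theta t+\lambda t^{1/4}\ge\theta^{1/9}\lambda^{8/9}t^{1/3}$. Hence $\theta\le T^3U^9\lambda^{-8}$, which contributes at most $CT^3\lambda^{-8}$.
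\item If $\eta_1<\infty$, then $\tau\le T$, which is counted in (\ref{trunc}) when $\theta\le H$. When $\theta>H$, we also have $U\ge\theta H^{-5/6}/2$. This contributes at most $CH^{5/6}\exp(-H^{1/6}/2)$.
\end{itemize}
For $\theta<0$, use $\eta\le\min(\eta_1,\eta_2,T)+(\eta_3-T)$.
\begin{itemize}
\item If $\eta_3>t\ge T$ for a time $t$ of the model, then $U>t^{1/6}+|\theta|$. Thus $\eta_3-T\le1/m+U^61\{U>T^{1/6}+|\theta|\}$. The integrated expectation of the last term tends to zero as $T\to\infty$.
\item For $-H\le\theta<0$, we have $\min(\eta_1,T)\le\tau\wedge T+t_0+T1\{U\ge H^{1/6}/2\}$. The excess over (\ref{trunc}) is at most $H^{-1/4}+H/m+CHT\exp(-H^{1/6}/2)$.
\item For $\theta<-H$, every time $t<\min(\eta_2,T)$ of the model satisfies $|\theta|t\le(\lambda+TU)t^{1/4}$. Thus $\min(\eta_2,T)\le1/m+\{(\lambda+TU)/|\theta|\}^{4/3}$. The last term contributes at most $C(\lambda+T)^{4/3}H^{-1/3}$.
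\end{itemize}
The terms $1/m$ integrate to $O(m^{-1/2})$. Choosing $T$, $\lambda$, $H$ and $m$ large, in that order, completes Step 2. In particular, $\kappa<\infty$.

\emph{Step 3: parts (ii) and (iii).} Steps 1 and 2 give $\kappa_m\to\kappa$. They also give, for suitable $T$ and $H$, $\kappa_m(T,H)\ge\kappa-\varepsilon$ for large $m$. Undoing the rescaling multiplies costs by $\sigma_e\sqrt m$, and $|\theta|\le H$ implies $|p-e|\le h$ for large $m$. This proves (ii).

Run nearly optimal rules for the two edges on the same outcomes, and stop when either stops. By (P1), the cost of $\tau_m$ is at most the cost of this rule, and hence at most $\{\kappa+o(1)\}(\sigma_a+\sigma_b)\sqrt m$. Let $A_e$ and $B_e$ be the masses that the two measures in (iii) give to $[e-h,e+h]$. Part (ii), applied to $\tau_m$ with $u^2m$ in place of $m$, gives
\[
A_e+u^2B_e\ge u\kappa\sigma_e-o(1)\qquad\text{for each fixed }u>0.
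\]
Taking $u=1$ shows that $A_e+B_e\to\kappa\sigma_e$ and that the masses outside the two windows tend to zero. For any limit point $(A,B)$ of $(A_e,B_e)$, the function $A+u^2B-u\kappa\sigma_e$ is nonnegative and vanishes at $u=1$. Its derivative vanishes there too, so $A=B=\kappa\sigma_e/2$. Since $h$ is arbitrary, (iii) follows.

\emph{Step 4: part (iv).} Let $p$ be uniform, $m=16N^2$, $1\le n<N$ and $d_n=(2n^{-1}\log N)^{1/2}$. Then $\Pr(|y_n/n-p|\ge d_n)\le2N^{-4}$. Let $F$ be the event that $y_n/n$ is at distance at least $d_n$ from $\I$. By (P3),
\[
\Pr(p\notin\I,\,\tau_m>n,\,F)\le m\Pr(p\in\I,\,F)\le32N^{-2}.
\]
Also $\Pr(p\notin\I,\,F^c)\le4d_n+2N^{-4}$. Summing over $n$ proves (iv).

\emph{Step 5: the lower bound in (i).} Let $\theta>0$ and $u=\E_{-\theta}\tau<\infty$. By a change of measure, Jensen's inequality and Wald's identity,
\[
{\Pr}_\theta(\tau<\infty)=\E_{-\theta}\exp(2\theta X_\tau)\ge\exp(-2\theta^2u).
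\]
The minimum of $u+\exp(-2\theta^2u)$ over $u\ge0$ is 1 if $2\theta^2\le1$, and is $\{1+\log(2\theta^2)\}/(2\theta^2)$ otherwise. Its integral over $\theta>0$ is $2\sqrt2$.
\end{proof}

\section{Proof of Theorem 1 - Risk of the keyboard design}
\label{pf1}
\begin{proof}
Write $\hat p=y/n$. We first show that, for all $n$ at least some $n_0$,
\begin{equation}
\text{the decision is to escalate if }\hat p\le a-n^{-1/2},\text{ and not to escalate if }\hat p\ge a+n^{-1/2}.
\label{table}
\end{equation}
The posterior density is unimodal with mode $\hat p$. If $\hat p\le a-w$, the key $(a-w,a)$ therefore beats all keys to its right. If $\hat p\ge b$, the target key beats all keys to its left. Uniformly for $\hat p\in[a-w,b]$, the posterior law of $\sqrt n(p-\hat p)$ is asymptotically normal with mean zero and variance $\hat p(1-\hat p)\le1/4$. If also $|\hat p-a|\ge n^{-1/2}$ and $n$ is large, the key containing $\hat p$ has mass above 0.4, while the other side of $a$ has mass below 0.1. This proves (\ref{table}). The analogous statement holds for de-escalation and $b$.

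For the lower bound, consider the scenarios in which $x=(1,1)$ is the only acceptable dose and $a<p_x<a+N^{-1/2}$. They have probability at least $cN^{-1/2}$. Let $G$ be the number of $n\le N/2$ for which the first $n$ outcomes at $x$ call for escalation. If $x$ receives at most $N/2$ patients, then $\Ls_N\ge N/2\ge G$. Otherwise each of these calls is followed by a patient at another dose, and again $\Ls_N\ge G$. By (\ref{table}) and the central limit theorem, each $n\in[N/4,N/2]$ is counted with probability at least $c$ when $N$ is large. Hence $R_N\ge c\sqrt N$.

Now let $J=1$. Call a decision at $x$ correct if it is escalation, staying or de-escalation according as $p_x\le a$, $p_x\in\I$ or $p_x\ge b$. Let $G_x$ count the $n\le N$ for which the first $n$ outcomes at $x$ give an incorrect decision. For $n\ge n_0$, this requires $p_x$ to be within $n^{-1/2}+|\hat p_x(n)-p_x|$ of an edge. Since $f$ is bounded, Hoeffding's inequality shows that this has probability $O(n^{-1/2})$. Thus $\E G_x=O(\sqrt N)$.

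Suppose that $z$ is acceptable and $x<z$ is not. Each patient at $x$ is followed by an incorrect decision or by an escalation. The escalations from $x$ outnumber the de-escalations from $x+1$ by at most one, and the latter are incorrect because $p_{x+1}\le p_z<b$. Hence $x$ receives at most $1+G_x+G_{x+1}$ patients. The case $x>z$ is symmetric, so $R_N=O(\sqrt N)$.
\end{proof}

\section{Proof of Theorem 2 - Lower bound for all designs}
\label{pf2}
\begin{proof}
\emph{Step 1: two independent doses.} Suppose that there are only two doses, with independent toxicity probabilities that are uniform on $[e_i-h,e_i+h]$, $i=1,2$, where $e_1$ and $e_2$ are edges. Let $L=\lfloor N/2\rfloor$. For data $D_i=(n_i,y_i)$, let $g_i$ be the posterior probability that dose $i$ is acceptable. Let $V_i(m;D_i)$ solve (\ref{bellman}) under the prior of dose $i$. As a function of $m$, it is bounded, nondecreasing and concave, and it lies between 0 and $mg_i$.

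For bounded, nondecreasing, concave functions $F$ and $G$ that vanish at zero and have finite slope there, Fubini's theorem gives
\begin{equation}
\langle F,G\rangle:=\int_0^\infty F'(m)G'(m)\dd m=\int_{(0,\infty)}F\dd(-G').
\label{form}
\end{equation}
Here $\mathrm d(-G')$ is a positive measure of total mass $G'(0+)$. Following Whittle \cite{whittle}, put $\Psi(D_1,D_2)=\langle V_1(\cdot\,;D_1),V_2(\cdot\,;D_2)\rangle$.

Suppose that $n_1<L$ and the next patient receives dose 1, changing $D_1$ to $D_1^+$. By (\ref{bellman}), $V_1(m;D_1)\le1-g_1+\E\{V_1(m;D_1^+)\mid D_1\}$ for every $m$. Integrating against $\mathrm d(-V_2')$, whose mass is at most $g_2$, yields
\[
\Psi(D_1,D_2)\le(1-g_1)g_2+\E\{\Psi(D_1^+,D_2)\mid D_1,D_2\}.
\]
The term $(1-g_1)g_2$ is exactly the conditional expected loss of that patient. The same argument applies to dose 2. One dose reaches $L$ patients within $2L-1\le N$ assignments, and at that time $\Psi=0$. Summing up to that time, we find that every design has risk at least $\langle V_1,V_2\rangle$, where $V_i=V_i(\cdot\,;(0,0))$.

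Take $0<\varepsilon<\kappa$, and take $T$ and $m_0$ from Lemma A(ii). For large $N$, put
\[
m_1=\frac{L-1}{T},\qquad c_i=\frac{(\kappa-\varepsilon)\sigma_{e_i}}{2h},\qquad\omega(m)=\sqrt{1+\min(m,m_1)}-1.
\]
By (\ref{finite}) and Lemma A(ii), $V_i(m)\ge c_i\sqrt m$ for $m_0\le m\le m_1$. Hence $V_i\ge c_i(\omega-\sqrt{m_0})$ everywhere. Applying (\ref{form}) once in each argument gives
\begin{equation}
\langle V_1,V_2\rangle\ge c_1c_2\langle\omega,\omega\rangle-O(1)=\frac{(\kappa-\varepsilon)^2\sigma_{e_1}\sigma_{e_2}}{4(2h)^2}\log N-O(1),
\label{twodose}
\end{equation}
because $\langle\omega,\omega\rangle=\frac14\log(1+m_1)$. The $O(1)$ term does not depend on the design.

\emph{Step 2: the full grid.} For a critical $(x,e;z,e')$, consider the region in which $|p_x-e|\le h$, $|p_z-e'|\le h$, and all other coordinates lie outside $[a-h,b+h]$. These regions are disjoint once $(x,e;z,e')$ is identified with $(z,e';x,e)$. Fix the vector $\mathbf q$ of the other coordinates. By criticality, the square of values of $(p_x,p_z)$ lies either wholly inside or wholly outside $\mathcal P$. Let $f_h(\mathbf q)$ be the minimum of $f$ on this square.

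Given $\mathbf q$, any design yields a randomized two-dose design with no larger loss. Whenever the original design asks for one of the other doses, all of which are unacceptable, we simulate the outcome from $\mathbf q$, treat the patient at $x$, and ignore the real outcome. By (\ref{twodose}), the region therefore contributes at least
\[
\Big\{\tfrac14(\kappa-\varepsilon)^2\sigma_e\sigma_{e'}\log N-O(1)\Big\}\int f_h(\mathbf q)\dd\mathbf q
\]
to $R_N$. By dominated convergence, the integral tends to $f_{xz}(e,e')$ as $h\to0$. Sum over the regions, divide by $\log N$, and let $N\to\infty$, then $h\to0$, and then $\varepsilon\to0$.
\end{proof}

\section{Lemma B: Counting rounds and patients}
\label{lemmaB}
Let $Z_x$ be the last $n\ge1$ with $|\hat p_x(n)-p_x|\ge r_n$, or zero if there is none, and let $Z=\sum_xZ_x$. By Hoeffding's inequality,
\[
\Pr(Z_x\ge j\mid\mathbf p)\le\sum_{n\ge j}2\exp(-2r^2\sqrt n).
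\]
Every moment of $Z$ is therefore bounded uniformly in $\mathbf p$.

A completed visit to $x$ is \emph{wrong} if it ends low and $p_x\ge\phi$, or if it ends high and $p_x\le\phi$. A round is \emph{clean} if none of its completed visits is wrong and the visit just before it is not wrong. When no toxicity probability equals $\phi$, the \emph{frontier} consists of the maximal doses of $\{x:p_x<\phi\}$ and the minimal doses of $\{x:p_x>\phi\}$. An acceptable dose with $p_x<\phi$ lies at or below a maximal dose of the first set, which is also acceptable, and similarly when $p_x>\phi$. Thus, if any dose is acceptable, so is some frontier dose.

A patient is \emph{forced} if assigned during the $k$th test of $x$, for some $k$ and $x$, while $n_x<\nu^x_k$. All other patients are \emph{free}. By (P2), if $k$ tests of $x$ are begun, then $x$ has at most $\nu_k^x$ forced patients. Let $\Lambda$ be the total number of rounds begun in an unending trial.

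\medskip
\textbf{Lemma B.} The retesting design has the following properties.
\begin{itemize}
\item[(i)] Every round contains a visit, and at most $2Z$ rounds are not clean.
\item[(ii)] If no toxicity probability equals $\phi$, a clean round tests only frontier doses, and a completed clean round tests all of them.
\item[(iii)] If some toxicity probability equals $\phi$, no clean round is completed.
\item[(iv)] Given $\mathbf p$, the expected number of free patients at unacceptable doses is at most $C\,\E(1+\Lambda+Z\mid\mathbf p)$, where $C$ does not depend on $\mathbf p$.
\end{itemize}

\begin{proof}
(i) If a round had no visit, the current dose would not change, but the attempt at that dose involves a visit in Step 2 or Step 3. Next, a visit to $x$ that ends low with $n_x>Z_x$ has $p_x<a+2r_{n_x}\le\phi$, and one that ends high with $n_x>Z_x$ has $p_x>\phi$. Hence there are at most $Z$ wrong visits. Each affects at most two rounds.

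(ii) Step 1 abandons an attempt at $z$ only at a dose $x>z$ whose visit ended low, or at a dose $x<z$ whose visit ended high. If $z$ is on the frontier, then $p_x>\phi$ for all $x>z$ and $p_x<\phi$ for all $x<z$, so neither can happen in a clean round. In a clean round, Step 2 is passed only if $p_z<\phi$ and all upper neighbors of $z$ are above $\phi$, or $p_z>\phi$ and all its lower neighbors are below $\phi$. These conditions characterize the frontier, and under them Step 2 does not abandon the attempt.

(iii) If $p_z=\phi$, the same argument shows that a clean round cannot abandon the attempt at $z$ in Step 1. But finishing Step 1 requires that the latest completed visit be at $z$, and every such visit is wrong.

(iv) Suppose that $p_x\le a$. Whether a patient is free and assigned to $x$ is determined before that patient's outcome. Among the first $N$ patients, the expected number of such patients without a DLT is therefore $1-p_x\ge1-a$ times their expected total number. After the first $Z_x$ patients at $x$, we have $\hat p_x<a+r_{n_x}$, so every free patient without a DLT ends a visit. Each round contains at most $M(J+K+3)$ visits, and the bound follows on letting $N\to\infty$. For $p_x\ge b$, count the patients with a DLT instead.
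\end{proof}

\section{Proof of Theorem 3 - Coherence and convergence}
\label{pf3}
\begin{proof}
Every move is to a neighbor. An escalation follows a visit that ended low, so the latest patient had no DLT and $\hat p_x\le a+r<\phi$. A de-escalation follows a visit that ended high, so the latest patient had a DLT and $\hat p_x\ge b-r>\phi$. This proves both forms of coherence.

Suppose that some dose is acceptable. If some toxicity probability equals $\phi$, then $\Lambda\le2Z+1$ by Lemma B. Otherwise take an acceptable frontier dose $z$. Almost surely, $a+r_n<\hat p_z(n)<b-r_n$ for all large $n$, so only finitely many visits to $z$ are completed. Lemma B again gives $\Lambda<\infty$. In both cases, some visit never ends. A visit to an unacceptable dose $x$ ends almost surely, because $Z_x$ and $\nu^x_k$ are finite and the required outcome occurs infinitely often. The unending visit is therefore at an acceptable dose.
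\end{proof}

\section{Proof of Theorem 4 - Optimality}
\label{pf4}
\begin{proof}
By Theorem 2, it is enough to prove $\limsup R_N/\log N\le\gamma\rho$. Almost surely, no toxicity probability equals $\phi$. Let $\mathcal G$ be the event that some dose is acceptable, and let $\mathcal G_x$ be the event that, in addition, $x$ is an unacceptable frontier dose.

\emph{Step 1: the number of rounds.} For an acceptable dose $z$, let $\xi_z$ be the least integer $k\ge1$ such that
\[
\tau^z_{k^4}=\infty\quad\text{and}\quad a+r_n<\hat p_z(n)<b-r_n\ \text{ for all }n\ge k^{12}.
\]
Both conditions persist as $k$ increases, and the $\xi_z$th test of $z$ never ends. Put $\beta_k(t)=\Pr(\xi_z>k\mid p_z=t)$ for $t\in\I$. The second condition can fail only if $Z_z\ge k^{12}$ or $t$ is within $2rk^{-3}$ of an edge. Its failure probability therefore has integral $O(k^{-3})$ over $\I$. By Lemma A(iii),
\begin{equation}
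k^2\beta_k(t)1\{t\in\I\}\dd t\ \longrightarrow\ (\kappa/2)\mu\quad\text{weakly}.
\label{beta}
\end{equation}
On $\mathcal G$, let $\xi$ be the minimum of $\xi_z$ over the acceptable frontier doses. Lemma B gives $\Lambda\le\xi+2Z$. Since $f$ is bounded, (\ref{beta}) gives $\Pr(\xi>k,\,\mathcal G)=O(k^{-2})$. Thus $\E(\Lambda;\mathcal G)<\infty$, and by Lemma B(iv) the free patients contribute $O(1)$ to $R_N$.

\emph{Step 2: the forced patients.} Fix $0<\zeta<1$ and put $S^x_k=\tau^x_{(1+\zeta)^4k^4}$. A dose off the frontier is tested at most $2Z$ times, and a frontier dose at most $\xi+2Z$ times. Moreover,
\[
\xi+2Z\le\max\{(1+\zeta)\xi,\ 2(1+1/\zeta)Z\}.
\]
Since $\nu^x_k\le k^{12}$ and $\E Z^{12}<\infty$, it follows that
\begin{equation}
R_N\le\sum_x\E(N\wedge S^x_\xi;\,\mathcal G_x)+O(1).
\label{reduce}
\end{equation}
Given a scenario in $\mathcal G_x$, the sequence $(S^x_k)$ and the variables $\xi_z$ are independent, because they depend on the outcomes at different doses.

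Let $k_i=\lceil(1+\zeta)^i\rceil$ for $i\ge0$, and let $i^*$ be the first $i$ with $k_i\ge N^{1/4}$. By (P2),
\[
N\wedge S^x_\xi\le S^x_1+\sum_{i<i^*}(S^x_{k_{i+1}}-S^x_{k_i})1\{\xi>k_i\}+(N\wedge\tau^x_{16N^2})1\{\xi>N^{1/4}\}+N1\{\xi>\sqrt N\}.
\]
On $\mathcal G_x$, the first term has finite expectation by (P1), and the last has expectation $O(1)$. By independence, Lemma A(iv) and (\ref{beta}), the third has expectation $O(\sqrt{N\log N}\cdot N^{-1/2})$. Hence (\ref{reduce}) becomes
\begin{equation}
R_N\le\sum_{i<i^*}\Delta_i+O(\sqrt{\log N}),\qquad\Delta_i=\sum_x\E\big(S^x_{k_{i+1}}-S^x_{k_i};\ \xi>k_i,\ \mathcal G_x\big).
\label{sum}
\end{equation}

\emph{Step 3: the limit of $\Delta_i$.} For $s\notin\I$, let $\alpha_i(s)=\E(S^x_{k_{i+1}}-S^x_{k_i}\mid p_x=s)\ge0$. By Lemma A(iii),
\begin{equation}
k_i^{-2}\alpha_i(s)1\{s\notin\I\}\dd s\ \longrightarrow\ c_\zeta(\kappa/2)\mu\quad\text{weakly},\qquad c_\zeta=(1+\zeta)^2\{(1+\zeta)^2-1\}.
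\label{alpha}
\end{equation}
Scenarios with at least two acceptable frontier doses contribute $O(k_i^2\cdot k_i^{-4})$ to $\Delta_i$. Therefore
\[
\Delta_i=\sum_{x\ne z}\int_{\I^c}\int_\I\alpha_i(s)\beta_{k_i}(t)\tilde f_{xz}(s,t)\dd t\dd s+o(1).
\]
Here $\tilde f_{xz}(s,t)$ is the integral of $f$, with $p_x=s$ and $p_z=t$, over those values of the other coordinates for which $x$ is on the frontier and $z$ is the only acceptable frontier dose. This function is bounded. We claim that, as $(s,t)\to(e,e')$ with $s\notin\I$ and $t\in\I$,
\begin{equation}
\limsup\tilde f_{xz}(s,t)\le f_{xz}(e,e')\,1\{(x,e;z,e')\text{ is critical}\}.
\label{claim}
\end{equation}

If the configuration is not critical, then $x$ and $z$ are comparable. Either $(s,t)$ contradicts their order, or $s$ and $t$ are on the same side of $\phi$, in which case the two doses cannot both be on the frontier. Thus $\tilde f_{xz}=0$ near $(e,e')$.

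Suppose that the configuration is critical, say with $e'=a$. As $z$ is the only acceptable frontier dose, any other acceptable dose lies below $z$ and has toxicity probability in $(a,t]$. Such scenarios contribute $O(t-a)$ to $\tilde f_{xz}(s,t)$. The remaining scenarios contribute at most $f_{xz}(s,t)$, which tends to $f_{xz}(e,e')$. The case $e'=b$ is symmetric, and (\ref{claim}) follows.

The limits in (\ref{beta}) and (\ref{alpha}) are concentrated on the edges. Together with (\ref{claim}) and (\ref{rho}), they give
\[
\limsup_{i\to\infty}\Delta_i\le c_\zeta\frac{\kappa^2}{4}\cdot2\rho=2c_\zeta\gamma\rho.
\]
Since $i^*\sim\log N/\{4\log(1+\zeta)\}$, (\ref{sum}) yields
\[
\limsup_{N\to\infty}\frac{R_N}{\log N}\le\frac{c_\zeta}{2\log(1+\zeta)}\,\gamma\rho .
\]
The design does not depend on $\zeta$, and the factor in front of $\gamma\rho$ tends to 1 as $\zeta\to0$.
\end{proof}

\section{Proof of Theorem 5 - A dose at the target}
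\label{pf5}
\begin{proof}
For the retesting design, Lemma B gives $\Lambda\le2Z+1$. There are thus at most $M(2Z+1)^{12}$ forced patients, and Lemma B(iv) bounds the free patients at unacceptable doses. The moments of $Z$ are bounded uniformly in $\mathbf p$, which proves the first assertion.

For the keyboard designs, we sharpen (\ref{table}) by showing that, for large $n$, there is no escalation when $y\ge na+3$. By (\ref{table}), we may assume that $y/n<a+n^{-1/2}$. The posterior probability of $p\le a$ equals $\Pr(B\ge y+1)$, where $B$ is binomial with $n+1$ trials and success probability $a$. Every median of $B$ is at most $j=\lceil(n+1)a\rceil$ \cite{kaas}, and $y\ge j+1$. Therefore
\[
\Pr(B\ge y+1)\le\tfrac12-\Pr(B=j+1)\le\tfrac12-cn^{-1/2}.
\]
The posterior probability of $p\ge b$ is exponentially small in $n$. Hence the target key has posterior probability above $1/2$ for large $n$, and the design stays.

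Choose $n_1\ge4/(1-a)$ so that the sharpened statement holds for all $n\ge n_1$. Let $p_{(1,1)}=a-\delta$ with $0<\delta<a/2$. With probability at least $(a/2)^{n_1}$, the first $n_1$ outcomes at $(1,1)$ are all DLTs. The posterior density is increasing throughout this run, so the design remains at $(1,1)$, and $y_{n_1}-n_1a\ge4$. It then remains there at least until the random walk $y_n-na$ falls below 3. This walk has drift $-\delta$, so by Wald's identity the expected waiting time is at least $1/\delta$. All these patients are misassigned, because another dose has toxicity probability $\phi$. By monotone convergence,
\[
\lim_{N\to\infty}R_N\ge c\int_0^{a/2}\frac{\mathrm d\delta}{\delta}=\infty.\qedhere
\]
\end{proof}

\end{document}
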